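\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\bL}{\mathbf L}
\newcommand{\bW}{\mathbf W}
\newcommand{\bS}{\mathbf S}
\newcommand{\hS}{\widehat{\mathbf S}}
\newcommand{\hSig}{\widehat\Sigma}
\newcommand{\risk}{\varepsilon_{\rm risk}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Width Requirements for Smooth Deep Neural Networks\\ Trained by (Stochastic) Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
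How wide must a deep neural network be before it learns like its neural tangent kernel? For smooth activations, Zhou et al.\ (2026) bounded the squared distance between a trained network and infinite-width kernel gradient descent by $d\tau^4/m$, where $m$ is the width, $d$ the input dimension and $\tau$ the training horizon. Under their assumptions we reduce this to $\tau^2/m$. When the activation has a Lipschitz second derivative, as sigmoid and tanh do, we obtain $\tau/m+\tau^4/m^2$ for $m\gtrsim\tau^2$, and we show that both terms and the threshold are optimal in the worst case. Stochastic gradient descent obeys the same upper bounds with an added step size term. For these activations we also prove that both algorithms reach the minimax rate $n^{-2\beta/(2\beta+\gamma)}$, for source exponent $\beta$ and capacity exponent $\gamma$, at width $n^{(1+|2\beta-1|)/(2\beta+\gamma)}$. The earlier numerators were $2\beta+4$ and $2\beta+5$. The new exponent is optimal when $\beta\le1/2$ or $\gamma=1$. All upper bounds hold up to logarithmic factors and contain no factor of $d$.
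\end{abstract}

\section{Introduction}
A very wide deep neural network (DNN) trained by gradient descent (GD) or stochastic gradient descent (SGD) behaves like a kernel method built on the neural tangent kernel (NTK) \cite{jacot}. The statistical theory of such kernel methods is essentially complete \cite{cdv,lin}. What it says about an actual network depends on the width at which the comparison becomes accurate.

Zhou, Wang, Wagner, Lei, Kloft and Ying \cite{zhou} made the comparison quantitative for fully connected DNNs with smooth activations. Let $\tau=\eta T$ be the step size times the number of iterations. Their squared network--kernel gap is of order $d\tau^4/m$ for GD and $d\tau^5/m+\eta$ for SGD, and it yields minimax rates at polynomial width. The polynomial is large. In the basic case of a target in the reproducing kernel Hilbert space (RKHS) with no capacity assumption, the rate $n^{-1/2}$ is guaranteed at width $dn^{5/2}$ for GD and $dn^3$ for SGD. This leaves two questions.
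\begin{center}
\emph{What is the true size of the gap between a trained DNN and infinite-width kernel GD?}\\[3pt]
\emph{What is the smallest width at which a trained DNN is minimax-optimal?}
\end{center}
We determine the worst-case exponents for the first question. For the second we determine the exponent whenever $\beta\le1/2$ or $\gamma=1$; in the basic case the answer is $\sqrt n$. Our contributions are as follows.
\begin{itemize}
\item \textbf{A sharp DNN--kernel approximation.} For $m\gtrsim\tau^2$ the squared gap is $\widetilde O(\tau^2/m)$ under the assumptions of \cite{zhou}. It is $\widetilde O(\tau/m+\tau^4/m^2)$ if $\sigma''$ is Lipschitz, and we give a matching lower bound. SGD adds $\widetilde O(\eta)$ and needs no extra width.
\item \textbf{Minimax rates at much smaller width.} If $\sigma''$ is Lipschitz, width $\widetilde O(\tau^{1+|2\beta-1|})$ with $\tau=n^{1/(2\beta+\gamma)}$ suffices for GD and SGD. For $\beta<1/2$ this is below the best width we know of even for shallow smooth networks \cite{nm}.
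\item \textbf{Two tools for deep networks.} We show that the finite-width NTK approximates its limit multiplicatively, and inherits its effective dimension, at scales down to $\widetilde O(1/m)$. We also bound the effect of label noise on the nonlinear part of the gradient, uniformly over a ball of parameters and with no dependence on $d$.
\end{itemize}

\section{Related Work}
\paragraph{NTK-Based Regression.} For shallow smooth networks, minimax rates were proved for SGD in \cite{nitanda,cao} and for GD in \cite{nm}. The last work assumes that $\sigma''$ is Lipschitz and uses width $\mathrm{poly}(d)\,\tau^{(2\beta)\vee(3-4\beta)}$. Its sequel \cite{nm26} selects the width and stopping time from data when $\beta\ge1/2$. For deep networks the closest work is \cite{zhou}, whose setting we adopt. The companion paper \cite{zhourelu} treats ReLU networks, which we do not cover.

\paragraph{Random Features and Spectral Approximation.} Multiplicative approximation of a kernel by independent random features is well understood \cite{rudi}, and \cite{han} proves such a bound for sketches of a two-layer NTK. To carry a bound of this kind through the layers of a DNN, we combine the dual activations of \cite{daniely} with a Schur product argument.

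\paragraph{Finite-Width Training Dynamics.} For a fixed dataset, the NTK of a smooth network is known to drift by order $1/m$ during training \cite{dyer,huang}. Our term $\tau^4/m^2$ is a distribution-free counterpart with the exact power of the horizon. Controlling the iterates through approximate convexity follows \cite{richards,zhou}.

\section{Problem Settings}
The data $(x_i,y_i)_{i=1}^n$ are i.i.d.\ from a law $\rho$ on $\X\times[-1,1]$, where $\X=\mathbb S^{d-1}$. Write $\rho_x$ for the input marginal, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_x)$, and $f_\rho(x)=\E[y\mid x]$. The excess risk of $f$ under the square loss is $\risk(f)=\frac12\|f-f_\rho\|_\rho^2$.

\subsection{Analyzed Model}
Put $c_\sigma=1/\E\sigma(Z)^2$ for $Z\sim\N(0,1)$, and $\psi=\sqrt{c_\sigma}\,\sigma$. The network has depth $L$ and even width $m$:
\[
o^0=x,\qquad h^\ell=\bW^\ell o^{\ell-1},\qquad o^\ell=m^{-1/2}\psi(h^\ell)\quad(\ell\le L),\qquad f_\bW(x)=\ip a{o^L}.
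\]
\begin{assumption}[Activation function]\label{a1}
$\sigma\in C^2(\R)$ is not identically zero, and $|\sigma|,|\sigma'|,|\sigma''|\le B_\sigma$.
\end{assumption}
\begin{assumption}[Lipschitz curvature]\label{a2}
$\sigma''$ is $B_\sigma$-Lipschitz.
\end{assumption}
Assumption~\ref{a1} is that of \cite{zhou} and is always in force. Assumption~\ref{a2} is additional, and we say when it is used.

\subsection{Learning Algorithms}
The entries of $a$ and $\bW(0)$ are independent standard Gaussians, except that the last layer is paired. For $r\le m/2$, rows $r$ and $r+m/2$ of $\bW^L(0)$ coincide and $a_{r+m/2}=-a_r$. Hence $f_{\bW(0)}=0$. All hidden layers are trained and $a$ stays fixed. With $l_i(\bW)=\frac12(f_\bW(x_i)-y_i)^2$ and $\mathcal L_S=\frac1n\sum_il_i$, the updates are
\[
\text{GD: }\ \bW(k+1)=\bW(k)-\eta\nabla\mathcal L_S(\bW(k)),\qquad
\text{SGD: }\ \bW(k+1)=\bW(k)-\eta\nabla l_{i_k}(\bW(k)).
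\]
The indices $i_k$ are i.i.d.\ uniform on $[n]$. We write $\E_{\mathcal A}$ for the expectation over them; for GD it has no effect.

\subsection{Kernel Regression and Regularity Conditions}
The finite-width NTK is $K^m(x,x')=\ip{\phi(x)}{\phi(x')}$ with $\phi(x)=\nabla f_{\bW(0)}(x)$. Let $b_k$ be the coefficients of $\psi$ in the orthonormal Hermite basis, and put $\hat\psi(t)=\sum_kb_k^2t^k$. For standard Gaussians $U,V$ with correlation $t$, we have $\hat\psi(t)=\E\psi(U)\psi(V)$ and $\hat\psi'(t)=\E\psi'(U)\psi'(V)$ \cite{daniely}. With square brackets denoting pointwise application, the infinite-width NTK is
\[
K=F[G^{L-1}],\qquad F(t)=t\hat\psi'(t),\qquad G^\ell=\hat\psi[G^{\ell-1}],\qquad G^0(x,x')=\ip x{x'}.
\]
Kernel GD is $g_0=0$, $g_{k+1}=g_k-\frac\eta n\sum_i(g_k(x_i)-y_i)K(x_i,\cdot)$. The same recursion with $K^m$ defines $g^m_k$. Let $\bL,\bL_m$ be the integral operators of $K,K^m$ on $L^2(\rho_x)$. For a positive semidefinite (PSD) operator $A$, put $A_t=A+tI$ and $\N_A(t)=\tr(AA_t^{-1})$.
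\begin{assumption}[Effective dimension]\label{a3}
$\N_\bL(t)\le c_\gamma t^{-\gamma}$ for all $t>0$, where $\gamma\in[0,1]$.
\end{assumption}
\begin{assumption}[Source condition]\label{a4}
$f_\rho=\bL^\beta g$ with $\beta>0$ and $\|g\|_\rho\le B$.
\end{assumption}

\section{Overview of Our Results}
This section omits logarithms and factors exponential in the depth. The latter also appear in \cite{zhou}.

\subsection{The Gap between Deep Regression and Kernel Regression}
\begin{theorem}[Informal]
Under Assumptions~\ref{a1} and~\ref{a2}, the worst-case value of $\|f_{\bW(T)}-g_T\|_\rho^2$ for GD has order $\tau/m$ when $m\gg\tau^3$ and order $\tau^4/m^2$ when $\tau^2\ll m\ll\tau^3$. It does not tend to zero when $m\ll\tau^2$.
\end{theorem}
The first regime reflects the randomness of the initial kernel, and the second reflects its motion during training.

\subsection{The Width Needed for Minimax Rates}
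\begin{theorem}[Informal]
Let Assumptions~\ref{a1}--\ref{a4} hold with $2\beta+\gamma>1$, and take $\tau\asymp n^{1/(2\beta+\gamma)}$. Then GD and SGD have excess risk of order at most $n^{-2\beta/(2\beta+\gamma)}$ once $m\gtrsim\tau^{1+|2\beta-1|}$. If $\beta\le1/2$ or $\gamma=1$, no smaller exponent has this property.
\end{theorem}

\subsection{Comparison with Prior Work}
Table~\ref{tab} collects the bounds. Up to logarithms, the step sizes and iteration counts are those of \cite{zhou}. That paper compares $K^m$ with $K$ in the supremum norm, and identifies the effective dimension of the deep finite-width NTK as the obstacle to a finer analysis. Theorem~\ref{t:ntk} below removes this obstacle.

\begin{table}[h]\centering\small
\begin{tabular}{lllll}\toprule
Work&Depth&Method&Squared gap ($+\eta$ for SGD)&Width for the minimax rate\\\midrule
\cite{nm}, Lipschitz $\sigma''$&shallow&GD&&$\mathrm{poly}(d)\,\tau^{(2\beta)\vee(3-4\beta)}$\\
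\cite{zhou}&deep&GD&$d\tau^4/m$&$d\,\tau^{2\beta+4}$\\
\cite{zhou}&deep&SGD&$d\tau^5/m$&$d\,\tau^{2\beta+5}$\\\midrule
Here&deep&both&$\tau^2/m$&$\tau^{2\beta+2}$\\
Here, Lipschitz $\sigma''$&deep&both&$\tau/m+\tau^4/m^2$&$\tau^{(2\beta)\vee(2-2\beta)}$\\\bottomrule
\end{tabular}
\caption{Results for smooth activations. In the last column $\tau=n^{1/(2\beta+\gamma)}$. The model of \cite{nm} also trains the output layer.}\label{tab}
\end{table}

\section{Main Results}
Fix $\delta\in(0,1/2)$, and put $\tau=\eta T$ and $\lambda=1/\tau$. Constants $C$ depend only on $B_\sigma$ and an upper bound for $c_\sigma$. Let
\[
\Lambda=C_0^L\log(nmT/\delta),
\]
where $C_0$ is a large constant of the same kind. Where Assumptions~\ref{a3} and~\ref{a4} are used, $C_0$ may also depend on $\beta,B,c_\gamma$. From now on $X\lesssim Y$ means that $X/Y$ is at most an absolute power of $\Lambda$. In $\Lambda^{\pm c}$, the exponent $c$ is an absolute constant chosen large relative to those powers. We use the step size and horizon conditions of \cite{zhou}:
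\begin{equation}\label{H}
1\le\tau\le\frac{n}{C^L\log(n/\delta)},\qquad \eta\le C^{-L}\ \text{ for GD},\qquad \eta\le\frac{C^{-L}}{1+\log T}\ \text{ for SGD}.
\end{equation}

\subsection{A Sharp Kernel-to-Network Transfer}
\begin{theorem}[DNN--kernel approximation]\label{t:gap}
Assume \eqref{H} and $m\ge\Lambda^c\tau^2$. With probability at least $1-\delta$ over the initialization and the sample, GD satisfies
\[
\|f_{\bW(T)}-g_T\|_\rho^2\lesssim\frac{\tau^2}m,\qquad\text{and, under Assumption~\ref{a2},}\qquad
\|f_{\bW(T)}-g_T\|_\rho^2\lesssim\frac\tau m+\frac{\tau^4}{m^2}.
\]
For SGD, $\E_{\mathcal A}\|f_{\bW(T)}-g_T\|_\rho^2$ obeys the same bounds with $\eta$ added.
\end{theorem}

We compare kernels in the following metric on PSD operators:
\[
\dist(A,A')=\sup_{\|v\|=1}\big|\,\|A^{1/2}v\|-\|A'^{1/2}v\|\,\big|.
\]
If $\dist(A,A')^2\le t$, then $A_t$ and $A'_t$ agree within a factor of three (Lemma~\ref{l:power}).

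\begin{theorem}[Concentration of the deep NTK]\label{t:ntk}
Let $\mu$ be a fixed measure on $\X$ of mass at most $2$, and identify kernels with their integral operators on $L^2(\mu)$. Let $m\ge\Lambda^c$ and fix $t\ge\Lambda^c/m$. With probability at least $1-\delta$ we have $\|K^m-K\|\lesssim m^{-1/2}$ and, under Assumption~\ref{a2},
\[
\dist(K^m,K)\lesssim m^{-1/2},\qquad \N_{K^m}(t)\lesssim1+\N_K(t).
\]
\end{theorem}

\paragraph{Proof sketch.} Each layer acts on kernels as a Lipschitz map for $\dist$ and adds a sampling error of order $m^{-1/2}$. Kernel GD magnifies an error in this metric by only $\sqrt\tau$, so $\|g^m_T-g_T\|_\rho^2\lesssim\tau/m$. Next, the network is an odd function of the differences between paired rows. The leading correction to the linearized dynamics therefore cancels, which leaves $\|f_{\bW(T)}-g_T^m\|_\rho^2\lesssim\tau^4/m^2$. See Appendices~\ref{s:ntk} and~\ref{s:gap}.

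\subsection{Minimax-Optimal Generalization Bounds}
\begin{theorem}[Excess risk]\label{t:risk}
Let Assumptions~\ref{a1}--\ref{a4} and \eqref{H} hold, with $\tau\le n^{1/(2\beta+\gamma)}$ and
\[
m\ge\Lambda^c\,\tau^{1+|2\beta-1|}.
\]
For SGD assume also $\eta\le\min\{\tau^{-2\beta},\Lambda^{-c}\}$. With probability at least $1-\delta$ over the initialization and the sample,
\[
\E_{\mathcal A}\,\risk(f_{\bW(T)})\lesssim\tau^{-2\beta}.
\]
Without Assumption~\ref{a2}, the same conclusion holds for $m\ge\Lambda^c\tau^{2\beta+2}$.
\end{theorem}
If $2\beta+\gamma>1$, the choice $\tau\asymp n^{1/(2\beta+\gamma)}$ satisfies \eqref{H} for large $n$ and gives the minimax rate. For $\beta\ge1/2$ the required width is the reciprocal of that rate, so it is sublinear in $n$ whenever $\gamma>0$.

\paragraph{Proof sketch.} The width may be far below $\tau^2$, so Theorem~\ref{t:gap} is not enough. Theorem~\ref{t:ntk} shows directly that $g_T^m$ has the desired risk. We then confine the weights to a ball of radius $R\approx\tau^{(1/2-\beta)_+}$, on which the squared linearization error is $R^4/m$. The difficulty is label noise, which keeps the residuals of order one. We split the nonlinear part of the gradient into a bilinear form and a few coordinatewise cubic forms. The cubic forms are Lipschitz for a maximum norm in which Euclidean balls have small entropy, so the noise averages out uniformly. See Appendix~\ref{s:risk}.

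\subsection{Lower Bounds}
In the next two theorems $\E$ is over all randomness. The dimension, distribution and activation may vary with $\tau$, while all constants in the assumptions stay bounded. The theorems therefore limit every guarantee that depends on the problem only through those constants and not on $d$.

\begin{theorem}[Theorem~\ref{t:gap} is sharp]\label{t:lowgap}
Fix $L\ge2$, $\alpha\in(0,\infty)\setminus\{2,3\}$ and a sufficiently small $\eta>0$. Let $\tau\to\infty$, $n=\lceil\tau^2\rceil$ and $m\asymp\tau^\alpha$. There are distributions, and activations satisfying Assumptions~\ref{a1} and~\ref{a2}, for which GD has
\[
\E\|f_{\bW(T)}-g_T\|_\rho^2\ge\tau^{-o(1)}\min\Big\{1,\ \frac\tau m+\frac{\tau^4}{m^2}\Big\}.
\]
For $\alpha>3$ one can take $\sigma=\tanh$. For $\alpha<2$ the lower bound is a positive constant.
\end{theorem}
Theorem~\ref{t:gap} also holds in expectation: take $\delta$ polynomially small and use $|f_\bW|\le C\|a\|$ and $|g_T|\le C\tau$. So the two results match.

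\begin{theorem}[The width exponent is sharp]\label{t:lowrisk}
Fix $L\ge1$ and $\beta,\gamma$ with $2\beta+\gamma>1$. Let $n\to\infty$, and run GD or SGD with $\eta,T$ as in Theorem~\ref{t:risk}, where $\tau\asymp n^{1/(2\beta+\gamma)}$ and $T\le n^{O(1)}$. Let $m\asymp\tau^\alpha$, where either
\[
\text{(a) }\ \beta\le\tfrac12,\ \ 0<\alpha<2-2\beta,\qquad\text{or}\qquad\text{(b) }\ \beta>\tfrac12,\ \ \gamma=1,\ \ 1<\alpha<2\beta.
\]
Then there are $\epsilon>0$ and problems satisfying Assumptions~\ref{a1}--\ref{a4} with $\E\,\risk(f_{\bW(T)})\ge n^{-\frac{2\beta}{2\beta+\gamma}+\epsilon}$ for large $n$. In case (b) one can take $\sigma=\tanh$.
\end{theorem}

\section{Conclusion}
We have found the worst-case dependence of the DNN--kernel gap on width and horizon, and the optimal width exponent for minimax learning when $\beta\le1/2$ or $\gamma=1$. Several points remain open. For $\beta>1/2$ and $\gamma<1$ we have no matching lower bound, and the random feature results of \cite{rudi} suggest that $2\beta$ can be lowered there. Our sharp upper bounds use Assumption~\ref{a2}. The lower bounds not stated for $\tanh$ use translates of one activation, so a particular activation may do better. Finally, we have not tracked logarithmic powers or improved the exponential dependence on depth.

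\appendix
\section{Problem Reformulation and Tools}
Write $\theta=\bW-\bW(0)$, and let $\theta_k$ be the iterates. The subscript $0$ marks quantities at initialization, and $q_\theta=f_\theta-\ip\phi\theta$ is the Taylor remainder. Parameters carry the Frobenius norm and operators the operator norm. The space $\R^n$ carries the normalized norm $\|\cdot\|_n$. Define $\bS\theta=\ip{\phi(\cdot)}\theta\in L^2(\rho_x)$, $\hS\theta=(\ip{\phi(x_i)}\theta)_i$, $\Sigma=\bS^*\bS$ and $\hSig=\hS^*\hS$. Then $\bL_m=\bS\bS^*$ and
\[
g^m_k=\ip\phi{\vartheta_k},\qquad \vartheta_k=\pi_k(\hSig)\hS^*y,\qquad \pi_k(t)=\eta\textstyle\sum_{j<k}(1-\eta t)^j.
\]
Also,
\begin{equation}\label{e:grad}
\nabla\mathcal L_S(\theta)=\hSig\theta-\hS^*y+\hS^*q_\theta+E(\theta),\qquad
E(\theta)=\frac1n\sum_i(f_\theta(x_i)-y_i)(\nabla f_\theta(x_i)-\phi(x_i)).
\end{equation}
For $0\le t\le1/\eta$, $0\le j<T$ and $k\le T$, elementary calculus gives
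\begin{equation}\label{e:filter}
(t+\lambda)(1-\eta t)^j\le\frac2{\eta(j+1)},\qquad (t+\lambda)\pi_k(t)\le2.
\end{equation}

An event holds \emph{w.h.p.}\ if its failure probability is at most a small fixed multiple of $\delta$. Union bounds over layers, neurons and samples only affect the constant in $\Lambda$. By standard Gaussian estimates \cite{vershynin}, the following event holds w.h.p.\ when $m\ge\Lambda^c$:
\[
\mathcal E_0=\big\{\|\bW^\ell(0)\|_{op}\le C\sqrt m\ \ (2\le\ell\le L),\quad \|a\|\le2\sqrt m,\quad \|a\|_\infty^2\le\Lambda\big\}.
\]
It places no condition on $\bW^1(0)$, which is why $d$ never appears.

\subsection{Standard Inequalities}
We use Dudley's entropy bound, the bounded differences inequality, the L\"owner--Heinz inequality and the facts below. The bounds (T1)--(T3) hold with probability at least $1-\delta$.
\begin{itemize}
\item[(T1)] \cite[Theorem 7.7.1]{tropp} Let $Y$ be a centered self-adjoint random operator with $\|Y\|\le u$, $\|\E Y^2\|\le u$ and $\tr\E Y^2\le uD$. The mean of $N$ independent copies has norm at most $C(\sqrt{ul/N}+ul/N)$, where $l=\log((2+D)/\delta)$. (As variance bound, take $\E Y^2$ plus $u$ times a rank-one projection. Finite-rank compression extends the statement to separable Hilbert spaces.)
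\item[(T2)] \cite{pinelis} The mean of $N$ i.i.d.\ centered Hilbert space vectors with norm at most $u$ and second moment at most $v$ has norm at most $C(\sqrt{vl/N}+ul/N)$, where $l=\log(2/\delta)$.
\item[(T3)] \cite{tropp12} For fixed $D\times D$ matrices with $\|Q_i\|\le1$ and independent centered $|\xi_i|\le2$, we have $\|\frac1n\sum_i\xi_iQ_i\|\le C\sqrt{\log(2D/\delta)/n}$.
\item[(T4)] (Dual Sudakov inequality \cite{lt}; see also \cite{zhang}.) Consider the seminorm given by the maximum modulus of $N$ linear functionals of norm at most one. The Euclidean unit ball has an $\epsilon$-net in this seminorm of log-cardinality at most $C\epsilon^{-2}\log(2N)$.
\item[(T5)] \cite{lt} A standard Gaussian vector lies within distance $u$ of a given set of measure at least $1/2$ with probability at least $1-e^{-u^2/2}$.
\end{itemize}

\subsection{The Network near Initialization}
Let $\Pi$ be the orthogonal projection onto the parameters that vanish in layers $\ell<L$ and have opposite paired rows in layer $L$. For $u=\Pi\theta$ with last-layer rows $u_r$, and $v=\theta-u$, put $\omega(\theta)=\|v\|+\|u\|\max_r\|u_r\|$.

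\begin{lemma}\label{l:local}
On $\mathcal E_0$, for all $x$ and $\|\theta\|\le\sqrt m$, we have $\Pi\phi=\phi$, $\|\nabla f_\theta\|\le C^L$, and
\[
\|h^\ell-h_0^\ell\|+\sqrt m\|o^\ell-o^\ell_0\|\le C^L\|\theta\|,\qquad
\|\nabla f_\theta-\phi\|\lesssim\frac{\|\theta\|}{\sqrt m},\qquad |q_\theta|\lesssim\frac{\|\theta\|^2}{\sqrt m}.
\]
Under Assumption~\ref{a2}, also $\|\Pi\nabla f_\theta-\phi\|\lesssim\omega(\theta)/\sqrt m$ and $|q_\theta|\lesssim\|\theta\|\omega(\theta)/\sqrt m$.
\end{lemma}
\begin{proof}
A dot denotes the derivative in a direction $U$ with $\|U\|\le1$. Then $\dot o^0=0$ and
\[
\dot h^\ell=U^\ell o^{\ell-1}+(\bW^\ell(0)+\theta^\ell)\dot o^{\ell-1},\qquad \dot o^\ell=m^{-1/2}\psi'(h^\ell)\odot\dot h^\ell.
\]
By induction $\|\dot h^\ell\|+\sqrt m\|\dot o^\ell\|\le C^L$. This bounds $\nabla f_\theta$ and, after integration, the changes in $h^\ell$ and $o^\ell$. The pairing gives $\bW^L(0)^\top(a\odot\psi'(h_0^L))=0$, as observed in \cite{zhou}. So $\phi$ has the single nonzero block $m^{-1/2}(a\odot\psi'(h_0^L))(o_0^{L-1})^\top$, which $\Pi$ fixes, and
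\begin{equation}\label{e:star}
\sqrt m\ip{\nabla f_\theta-\phi}U=\ip{a\odot(\psi'(h^L)-\psi'(h^L_0))}{\dot h^L}+\ip{a\odot\psi'(h_0^L)}{U^L(o^{L-1}-o_0^{L-1})+\theta^L\dot o^{L-1}}.
\end{equation}
Both terms are $\lesssim\|\theta\|$. Integrating along the segment from $0$ to $\theta$ bounds $q_\theta$.

Now let $h_v,o_v$ be the values of $h^L,o^{L-1}$ at the parameter $v$. Row $r$ of $\Pi\nabla f_\theta$ is
\[
\frac{a_r}{2\sqrt m}\big[\psi'(h_{v,r}+\ip{u_r}{o_v})+\psi'(h_{v,r}-\ip{u_r}{o_v})\big]o_v.
\]
By Assumption~\ref{a2}, it differs from row $r$ of $\phi$ by at most $C|a_r|m^{-1/2}(\|u_r\|^2+|h_{v,r}-h^L_{0,r}|+\|o_v-o_0^{L-1}\|)$. Summing squares gives the gradient bound. Since $f_v=0$, we have $q_\theta=\int_0^1\ip{\Pi\nabla f_{v+su}-\phi}u\,ds$, which gives the last claim.
\end{proof}

\section{Concentration of the Deep NTK}\label{s:ntk}
\subsection{Properties of the Metric}
The definition gives $\dist(A_t,A'_t)\le\dist(A,A')$ and $\|A-A'\|\le(\|A\|^{1/2}+\|A'\|^{1/2})\dist(A,A')$.

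\begin{lemma}\label{l:power}
Let $\dist(A,A')\le\varepsilon\le1$ and $\|A\|,\|A'\|\le M$, with $M\ge1$.
\begin{enumerate}
\item[(a)] For $t\ge\varepsilon^2$, we have $\|A_t^{-1/2}(A'-A)A_t^{-1/2}\|\le2\varepsilon/\sqrt t$ and $\frac13A_t\preceq A'_t\preceq3A_t$.
\item[(b)] For $s\ge1/2$, we have $\|A^s-A'^s\|\le CsM^s\varepsilon\log(e/\varepsilon)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $|\ip v{(A'-A)v}|\le\varepsilon\|v\|(2\|A^{1/2}v\|+\varepsilon\|v\|)\le2\varepsilon t^{-1/2}\ip v{A_tv}$ and symmetry in $A,A'$.

For $s\in[1/2,1)$, use $A^s=\frac{\sin\pi s}\pi\int_0^\infty t^{s-1}AA_t^{-1}dt$. The difference $A'(A'_t)^{-1}-AA_t^{-1}=t(A'_t)^{-1}(A'-A)A_t^{-1}$ has norm at most $1$ for $t\le\varepsilon^2$. Its norm is at most $4\varepsilon/\sqrt t$ on $[\varepsilon^2,1]$ by (a), and at most $2\sqrt M\varepsilon/t$ for $t\ge1$. Integrate, using $\sin\pi s\le\pi(1-s)$ on the last range. For general $s$, write $s=ks_0$ with $k=\lfloor2s\rfloor$ and $s_0\in[1/2,1)$, and telescope.
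\end{proof}

\begin{lemma}\label{l:sample}
Let $\bar Z$ be the mean of $N$ i.i.d.\ PSD operators of trace at most $b$, with expectation $A$. With probability at least $1-\delta$, $\dist(\bar Z,A)\le C\sqrt{b\log(N/\delta)/N}$.
\end{lemma}
\begin{proof}
Put $\varepsilon^2=Cb\log(N/\delta)/N$. We may assume $\varepsilon^2\le b$. For each $t=2^j\varepsilon^2\le2b$ with $j\ge0$, the operator $Y=A_t^{-1/2}(Z-A)A_t^{-1/2}$ has $\|Y\|\le b/t$ and $\E Y^2\preceq(b/t)AA_t^{-1}$. By (T1) with $u=D=b/t$ and a union bound, $\|A_t^{-1/2}(\bar Z-A)A_t^{-1/2}\|\le\varepsilon/\sqrt t$ for all these $t$. Given a unit vector $v$, put $r=\|A^{1/2}v\|$ and $r'=\|\bar Z^{1/2}v\|$. The least such $t\ge r^2$ gives $|r'^2-r^2|\le2\varepsilon\sqrt t\le3\varepsilon\max\{\varepsilon,r\}$. Hence $|r'-r|\le3\varepsilon$.
\end{proof}
Apply this to $\phi(x_i)\otimes\phi(x_i)$, conditionally on an initialization in $\mathcal E_0$. By \eqref{H}, w.h.p.
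\begin{equation}\label{e:cov}
\dist(\hSig,\Sigma)\lesssim n^{-1/2},\qquad \tfrac13\Sigma_\lambda\preceq\hSig_\lambda\preceq3\Sigma_\lambda.
\end{equation}

All kernels below have bounded measurable feature maps into separable Hilbert spaces.
\begin{lemma}\label{l:schur}
Work in $L^2(\mu)$, where $\mu$ has mass at most $2$.
\begin{enumerate}
\item[(a)] If $G,G'$ have feature maps $\Phi,\Phi'$ into the same space, then $\dist(G,G')\le\|\Phi-\Phi'\|_{L^2(\mu)}$.
\item[(b)] If $G,G'$ have unit diagonal and $H(t)=\sum_kc_kt^k$ with $c_k\ge0$, then
\[
\dist(H[G],H[G'])\le\Big(\sum_kk^2c_k\Big)^{1/2}\dist(G,G'),\qquad \|H[G]-H[G']\|\le3\sum_kkc_k\,\dist(G,G').
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $\|G^{1/2}v\|=\|\int v\Phi\,d\mu\|$. For (b), let $P(x,x')=\sum_jp_j(x)p_j(x')$ have unit diagonal. Then $\|(P\odot G)^{1/2}v\|^2=\sum_j\|G^{1/2}(p_jv)\|^2$ and $\sum_j\|p_jv\|^2=\|v\|^2$. The triangle inequality in $\ell_2$ gives $\dist(P\odot G,P\odot G')\le\dist(G,G')$. Replacing one factor at a time yields $\dist(G^{\odot k},G'^{\odot k})\le k\dist(G,G')$. The triangle inequality in $\ell_2$ with weights $c_k$ gives the first bound. The second follows by summing over $k$, since $\|G^{\odot k}\|,\|G'^{\odot k}\|\le2$.
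\end{proof}

\subsection{Proof of Theorem~\ref{t:ntk}}
Parseval's identity for the derivatives of $\psi$ gives $\sum k^2b_k^2\le C$, and $\sum k^3b_k^2\le C$ under Assumption~\ref{a2}. The coefficients of $F$ are $kb_k^2$.

\paragraph{Step 1: Normalizing the layers.} Put $\tilde o^0=x$. For $\ell<L$ put $z^\ell=m^{-1/2}\psi(\bW^\ell(0)\tilde o^{\ell-1})$ and $\tilde o^\ell=z^\ell/\|z^\ell\|$, with a fixed unit vector if $z^\ell=0$. Define
\[
\tilde\phi=m^{-1/2}\big(a\odot\psi'(\bW^L(0)\tilde o^{L-1})\big)(\tilde o^{L-1})^\top.
\]
Let $\tilde G^\ell$ and $\tilde K$ be the kernels of $\tilde o^\ell$ and $\tilde\phi$. Given the earlier layers, the function $\|z^\ell\|^2$ is a mean of $m$ i.i.d.\ bounded functions with expectation $1$. As $\|\tilde o^\ell-z^\ell\|\le|\|z^\ell\|^2-1|$, (T2) gives $\|\tilde o^\ell-z^\ell\|_{L^2(\mu)}\lesssim m^{-1/2}$ w.h.p. On $\mathcal E_0$ we have, pointwise, $o_0^1=z^1$, $\|o_0^\ell-z^\ell\|\le C\|o_0^{\ell-1}-\tilde o^{\ell-1}\|$ and $\|\phi-\tilde\phi\|\lesssim\|o_0^{L-1}-\tilde o^{L-1}\|$. Therefore w.h.p.
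\begin{equation}\label{e:normal}
\|o_0^{L-1}-\tilde o^{L-1}\|_{L^2(\mu)}+\|\phi-\tilde\phi\|_{L^2(\mu)}\lesssim m^{-1/2}.
\end{equation}

\paragraph{Step 2: Propagating the metric.} Given the earlier layers, the kernel of $z^\ell$ is a mean of $m$ i.i.d.\ PSD kernels with trace at most $C$ and expectation $\hat\psi[\tilde G^{\ell-1}]$. By Lemmas~\ref{l:sample} and~\ref{l:schur}, w.h.p.\ $\dist(\tilde G^\ell,G^\ell)\le C\dist(\tilde G^{\ell-1},G^{\ell-1})+\varepsilon$ with $\varepsilon\lesssim m^{-1/2}$. So $\dist(\tilde G^{L-1},G^{L-1})\lesssim m^{-1/2}$.

Similarly, $\tilde K$ is conditionally a mean of $m/2$ i.i.d.\ PSD kernels with traces at most $Ca_r^2$ and expectation $F[\tilde G^{L-1}]$. Replacing $a_r^2$ by $\min\{a_r^2,\Lambda\}$ changes nothing on $\mathcal E_0$ and multiplies the expectation by $1-O(e^{-\Lambda/2})$. Hence $\dist(\tilde K,F[\tilde G^{L-1}])\lesssim m^{-1/2}$ w.h.p. Together with \eqref{e:normal}, the two bounds of Lemma~\ref{l:schur}(b) for $H=F$ give the claims on $\dist(K^m,K)$ and $\|K^m-K\|$. The latter needs only $\sum k^2b_k^2\le C$.

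\paragraph{Step 3: The mean kernel.} From here on let Assumption~\ref{a2} hold. Fix $x,x'$ and put $t_\ell=\tilde G^\ell(x,x')$. Conditionally on the earlier layers,
\[
\big(\|z^\ell(x)\|^2,\ \|z^\ell(x')\|^2,\ \ip{z^\ell(x)}{z^\ell(x')}\big)=(1,1,\hat\psi(t_{\ell-1}))+\zeta,\qquad \E\zeta=0,\quad\E\|\zeta\|^2\le C/m.
\]
Thus $t_\ell$ equals $\hat\psi(t_{\ell-1})$ plus a bounded linear function of $\zeta$ plus an error of at most $C\|\zeta\|^2$. For $\|\zeta\|\le1/2$ this is Taylor's formula for $(u,v,w)\mapsto w/\sqrt{uv}$, and otherwise it follows from $|t_\ell|\le1$. Put $e_\ell=t_\ell-G^\ell(x,x')$. Since $\hat\psi$ has two bounded derivatives on $[-1,1]$,
\[
\E e_\ell^2\le C\E e_{\ell-1}^2+C/m,\qquad |\E e_\ell|\le C|\E e_{\ell-1}|+C\E e_{\ell-1}^2+C/m.
\]
The function $F$ also has two bounded derivatives, and $\E\tilde K(x,x')=\E F(t_{L-1})$. So $\sup|\E\tilde K-K|\le C^L/m$, and $\E\tilde K=K$ on the diagonal.

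\paragraph{Step 4: Effective dimension.} For a feature map $\Phi$ with kernel $K_\Phi$, put $|\Phi|^2=\tr(tK_t^{-1}K_\Phi)$. This defines a deterministic seminorm with $|\Phi|\le\|\Phi\|_{L^2(\mu)}$. Since $tK_t^{-1}=I-KK_t^{-1}$, Step 3 gives
\[
\E|\tilde\phi|^2=t\N_K(t)-\tr\big(KK_t^{-1}(\E\tilde K-K)\big)\le(t+C^L/m)\N_K(t).
\]
By Markov's inequality and \eqref{e:normal}, there is a set of initializations inside $\mathcal E_0$, of probability at least $1/2$, on which $|\phi|^2\lesssim t(1+\N_K(t))$. Apply (T5) to the independent Gaussian coordinates. W.h.p.\ the actual initialization is within distance $\sqrt\Lambda$ of a point of this set. Moving the hidden weights from that point changes each $\phi(x)$ by $\lesssim m^{-1/2}$, by Lemma~\ref{l:local}. Moving $a$ then changes it by at most $C\sqrt{\Lambda/m}$. So $|\phi|^2\lesssim t(1+\N_K(t))$ w.h.p. Finally, Lemma~\ref{l:power}(a) gives $\N_{K^m}(t)\le3\tr(K_t^{-1}K^m)=3|\phi|^2/t$. \qed

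\section{Proof of the DNN--Kernel Approximation}\label{s:gap}
We work on $\mathcal E_0$ and the event \eqref{e:cov}. In particular $\eta\|\hSig\|\le1$.

\subsection{Control of $f_{\bW(T)}-g_T^m$}
\begin{lemma}\label{l:compare}
Let $\varsigma$ be a stopping time for the iterates, possibly infinite. Suppose that $\|\theta_j\|\le\sqrt m$ and $\|q_{\theta_j}\|_\infty\le\varepsilon$ for all $j\le T$ with $j<\varsigma$, and that $\E_{\mathcal A}\,\eta\sum_{j<\varsigma\wedge T}\|\Pi E(\theta_j)\|^2\le\varepsilon^2$. Then for all $k\le T$,
\[
\E_{\mathcal A}\big[1_{k<\varsigma}\|f_{\theta_k}-g_k^m\|_\rho^2\big]\lesssim\varepsilon^2+\eta1_{\rm SGD}.
\]
\end{lemma}
\begin{proof}
Let $e_k=\Pi\theta_k-\vartheta_k$, so that $f_{\theta_k}-g^m_k=\ip\phi{e_k}+q_{\theta_k}$. Let $\zeta_j=\nabla l_{i_j}(\theta_j)-\nabla\mathcal L_S(\theta_j)$ for SGD, and $\zeta_j=0$ for GD. By \eqref{e:grad}, on $\{k<\varsigma\}$,
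\[
\hSig_\lambda^{1/2}e_k=-\eta\sum_{j<k}1_{j<\varsigma}\,\hSig_\lambda^{1/2}(I-\eta\hSig)^{k-1-j}\big(\hS^*q_{\theta_j}+\Pi E(\theta_j)+\Pi\zeta_j\big).
\]
Put $l=1+\log T$ and use \eqref{e:filter}. As $\|\hSig_\lambda^{-1/2}\hS^*\|\le1$, the terms in $q$ sum to at most $2l\varepsilon$ in norm. By Cauchy--Schwarz, the sum of the terms in $E$ has second moment at most $2l\varepsilon^2$. The terms in $\zeta$ are martingale differences, and their sum has second moment at most
\[
C^L\eta l\max_{j<k}\E_{\mathcal A}\big[1_{j<\varsigma}\|f_{\theta_j}-y\|_n^2\big].
\]
Since $\|g_j^m-y\|_n\le1$, we have $\|f_{\theta_j}-y\|_n\le1+\varepsilon+\|\hSig_\lambda^{1/2}e_j\|$ for $j<\varsigma$. So the finite number $X=\max_{k\le T}\E_{\mathcal A}[1_{k<\varsigma}\|\hSig_\lambda^{1/2}e_k\|^2]$ satisfies
\[
X\le Cl^2\varepsilon^2+C^L\eta l\,(1+\varepsilon^2+X)1_{\rm SGD}.
\]
By \eqref{H}, the last $X$ can be absorbed on the left. Now $\|\bS e_k\|_\rho^2\le3\|\hSig_\lambda^{1/2}e_k\|^2$ by \eqref{e:cov}, which finishes the proof.
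\end{proof}

\begin{lemma}\label{l:lin}
If $m\ge\Lambda^c\tau^2$, Lemma~\ref{l:compare} applies with $\varsigma=\infty$ and $\varepsilon\lesssim\tau/\sqrt m$. Under Assumption~\ref{a2} it applies with $\varepsilon\lesssim\tau^2/m$. Moreover, $\|\theta_k\|^2\le8\tau$ and $\omega(\theta_k)\lesssim\tau^{3/2}/\sqrt m$ for $k\le T$.
\end{lemma}
\begin{proof}
The first step is the almost-convexity argument of \cite{zhou}. Let $\Gamma_j$ be the gradient used at step $j$, and let $r_j^2$ be the mean squared residual on the examples used at that step. Suppose $\|\theta_j\|^2\le8\tau$. Lemma~\ref{l:local} gives $|\ip{\nabla f_{\theta_j}}{\theta_j}-f_{\theta_j}|\le1$ and $\eta\|\Gamma_j\|^2\le r_j^2/2$. Hence $\ip{\Gamma_j}{\theta_j}\ge r_j^2-2r_j$, and
\[
\|\theta_{j+1}\|^2\le\|\theta_j\|^2-\tfrac32\eta r_j^2+4\eta r_j\le\|\theta_j\|^2-\eta r_j^2+8\eta.
\]
By induction, $\|\theta_k\|^2+\eta\sum_{j<k}r_j^2\le8\eta k$ on every path. In particular $\eta\sum_{j<T}r_j\le3\tau$ and $\E_{\mathcal A}\,\eta\sum_{j<T}\|f_{\theta_j}-y\|_n^2\le8\tau$.

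Along the path, $\|(I-\Pi)\nabla f\|\le\|\nabla f-\phi\|\lesssim\sqrt{\tau/m}$, and each last-layer row of $\nabla f$ has norm $\lesssim m^{-1/2}$. Summing the updates gives the bound on $\omega$. Finally,
\[
\|\Pi E(\theta)\|\le\|f_\theta-y\|_n\sup_x\|\Pi\nabla f_\theta(x)-\phi(x)\|.
\]
The two pairs of estimates in Lemma~\ref{l:local} now give the two values of $\varepsilon$.
\end{proof}

\subsection{Control of $g_T^m-g_T$}
\begin{lemma}\label{l:stab}
If $m\ge\Lambda^c\tau$, then w.h.p.\ $\|g^m_T-g_T\|_\rho\lesssim\tau/\sqrt m$. Under Assumption~\ref{a2}, w.h.p.\ $\|g^m_T-g_T\|_\rho\lesssim\sqrt{\tau/m}$.
\end{lemma}
\begin{proof}
Condition on the sample and take $\mu=\rho_x+\frac1n\sum_i\delta_{x_i}$. The map $Vf=(f,(f(x_i))_i)$ embeds $L^2(\mu)$ isometrically into $L^2(\rho_x)\oplus\R^n$. Put $A=VKV^*$ and $A'=VK^mV^*$. Then $A'=\mathsf S\mathsf S^*$, where $\mathsf S\theta=(\bS\theta,\hS\theta)$. By Theorem~\ref{t:ntk} and Lemma~\ref{l:power}(a), the number
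\[
\varepsilon=\|(A'_\lambda)^{-1/2}(A'-A)A_\lambda^{-1/2}\|\le\tau\|A'-A\|
\]
obeys the two stated bounds. It remains to show $\|g_T^m-g_T\|_\rho\le C\varepsilon$.

Let $P$ project onto $\R^n$, and put $r_k=(0,y)-PVg_k=(I-\eta PAP)^k(0,y)$. Then $D_k=V(g_k^m-g_k)$ satisfies $D_{k+1}=(I-\eta A'P)D_k+\eta(A'-A)r_k$. For a unit vector $w\in L^2(\rho_x)$, put $w_j=(I-\eta PA')^j(w,0)$. Then
\[
\ip w{g_T^m-g_T}_\rho=\eta\sum_{k<T}\ip{w_{T-1-k}}{(A'-A)r_k}.
\]
By \eqref{e:filter}, $\|A_\lambda^{1/2}r_k\|^2\le2/(\eta(k+1))$. By induction,
\[
\mathsf S^*w_j=(I-\eta\hSig)^j\bS^*w,\qquad w_j=\big(w,\,-\hS\pi_j(\hSig)\bS^*w\big).
\]
By \eqref{e:cov}, $\|\hSig_\lambda^{-1/2}\bS^*w\|^2\le3$. So \eqref{e:filter} gives $\|\mathsf S^*w_j\|^2\le6/(\eta(j+1))$ and $\|w_j\|^2\le13$. Thus $\|(A'_\lambda)^{1/2}w_j\|^2\le19/(\eta(j+1))$ for $j<T$. The inner product is therefore at most $7\varepsilon\sum_{k<T}((k+1)(T-k))^{-1/2}\le28\varepsilon$.
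\end{proof}

Theorem~\ref{t:gap} follows from Lemmas~\ref{l:compare}, \ref{l:lin} and~\ref{l:stab} and the triangle inequality. \qed

\section{Proof of the Minimax-Optimal Bounds}\label{s:risk}
Put $\xi_i=y_i-f_\rho(x_i)$ and $R_0=\tau^{(1/2-\beta)_+}$. Recall that $n\ge\tau$ and $n\ge\tau^{2\beta+\gamma}$.

\subsection{Risk of the Linearized Model}
The next lemma adapts the usual analysis of kernel GD \cite{lin} to an approximate source condition. It applies to any feature map $\phi$ that is independent of the sample and satisfies $\|\phi\|\le C^L$.

\begin{lemma}\label{l:kernel}
Suppose $A=\bS\bS^*$ has $\dist(A,\bL)\le\lambda^{\beta\vee1/2}$ and $\N_A(\lambda)\lesssim\tau^\gamma$. Let $\theta^*=\hSig_\lambda^{-1}\hS^*y$. Then w.h.p.
\[
\|\bS\vartheta_T-f_\rho\|_\rho\lesssim\lambda^\beta,\qquad \|\theta^*\|\lesssim R_0,\qquad \|\hS\theta^*-f_\rho\|_n\lesssim\sqrt\lambda R_0.
\]
\end{lemma}
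\begin{proof}
We first find $\theta_\circ$, independent of the sample, such that
\begin{equation}\label{e:source}
\theta_\circ=\Sigma_\lambda^{\beta-1/2}w,\qquad\|w\|\lesssim1,\qquad\|f_\rho-\bS\theta_\circ\|_\rho\lesssim\lambda^\beta.
\end{equation}
If $\beta\le1/2$, then $\bL\preceq3A_\lambda$ and the L\"owner--Heinz inequality give $f_\rho=A_\lambda^\beta g'$ with $\|g'\|_\rho\le2B$. Take $\theta_\circ=\bS^*A_\lambda^{\beta-1}g'$. Then $w=\bS^*A_\lambda^{-1/2}g'$ and $f_\rho-\bS\theta_\circ=\lambda A_\lambda^{\beta-1}g'$. If $\beta>1/2$, Lemma~\ref{l:power}(b) gives $\|f_\rho-A^\beta g\|_\rho\lesssim\lambda^\beta$. By the polar decomposition of $\bS$, $A^\beta g=\bS\Sigma^{\beta-1/2}w'$ with $\|w'\|\le B$. Take $\theta_\circ=\Sigma^{\beta-1/2}w'$. This proves \eqref{e:source}.

Let $e=f_\rho-\ip\phi{\theta_\circ}$. Then $\|\theta_\circ\|+\|e\|_\infty\lesssim R_0$. By (T2), w.h.p.
\[
\|e\|_n^2\lesssim\lambda^{2\beta}+R_0^2/n\lesssim\lambda^{2\beta},\qquad
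\|\Sigma_\lambda^{-1/2}\hS^*\xi\|\lesssim\sqrt{\tau^\gamma/n}+\sqrt\tau/n\lesssim\lambda^\beta.
\]
With \eqref{e:cov}, the vector $\zeta=\hS^*(y-\hS\theta_\circ)=\hS^*(e+\xi)$ therefore has $\|\hSig_\lambda^{-1/2}\zeta\|\lesssim\lambda^\beta$. Now
\[
\vartheta_T-\theta_\circ=\pi_T(\hSig)\zeta-(I-\eta\hSig)^T\theta_\circ,\qquad \theta^*-\theta_\circ=\hSig_\lambda^{-1}(\zeta-\lambda\theta_\circ).
\]
The second identity gives $\|\hSig_\lambda^{1/2}(\theta^*-\theta_\circ)\|\lesssim\lambda^\beta+\sqrt\lambda R_0\lesssim\sqrt\lambda R_0$, which proves both claims on $\theta^*$.

For the first identity, write $\theta_\circ=\hSig_\lambda^{\beta-1/2}w_1+w_2$ with $\|w_1\|\lesssim1$ and $\|w_2\|\lesssim n^{-1/2}\le\lambda^\beta$. This is possible by \eqref{e:cov}: use L\"owner--Heinz with $w_2=0$ if $\beta\le1$, and Lemma~\ref{l:power}(b) if $\beta>1$. Since $\|\hSig_\lambda^\beta(I-\eta\hSig)^T\|\lesssim\lambda^\beta$, \eqref{e:filter} gives $\|\hSig_\lambda^{1/2}(\vartheta_T-\theta_\circ)\|\lesssim\lambda^\beta$. Conclude by \eqref{e:cov} and \eqref{e:source}.
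\end{proof}

\subsection{Uniform Control of the Label Noise}
\begin{lemma}\label{l:noise}
Let Assumption~\ref{a2} hold, let $m\ge\Lambda^c$, and fix $R\in[1,\sqrt m]$. W.h.p.,
\[
\sup_{\|\theta\|\le R}\Big\|\frac1n\sum_i\xi_i\big(\nabla f_\theta(x_i)-\phi(x_i)\big)\Big\|\lesssim\frac{R^2}{\sqrt{mn}}+\frac{R^3}m.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: Pre-activations are nearly linear in the maximum norm.} Fix an input $x_i$, $\|\theta\|\le R$ and $\|U\|\le1$, with dots as in Lemma~\ref{l:local}. Let $\Delta^\ell=h^\ell-h^\ell_0$, and let $J^\ell$ be the Jacobian of $h^\ell$ at $\theta=0$. Put $D^\ell=\diag\psi'(h_0^\ell)$, $A^\ell=\bW^\ell(0)/\sqrt m$, and
\[
N^{\ell,k}=A^\ell D^{\ell-1}A^{\ell-1}\cdots D^{k+1}A^{k+1}\qquad(1\le k<\ell).
\]
On $\mathcal E_0$, $J^\ell$ and $N^{\ell,k}$ have norm at most $C^L$. Given the layers below $\ell$, each entry of $N^{\ell,k}$ is a centered Gaussian. Its variance is at most $C^L/m$ if those layers obey the bounds in $\mathcal E_0$. So w.h.p.\ all these entries are $\lesssim m^{-1/2}$, for every $i$.

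Define the coordinatewise maps $p^\ell(z)=\psi'(h^\ell_0+z)-\psi'(h_0^\ell)$ and $P^\ell(z)=\psi(h^\ell_0+z)-\psi(h^\ell_0)-D^\ell z$. For $\ell\ge2$,
\begin{align*}
\Delta^\ell&=\theta^\ell o_0^{\ell-1}+A^\ell D^{\ell-1}\Delta^{\ell-1}+A^\ell P^{\ell-1}(\Delta^{\ell-1})+\theta^\ell(o^{\ell-1}-o_0^{\ell-1}),\\
\dot h^\ell&=U^\ell o_0^{\ell-1}+A^\ell D^{\ell-1}\dot h^{\ell-1}+A^\ell\big(p^{\ell-1}(\Delta^{\ell-1})\odot\dot h^{\ell-1}\big)+U^\ell(o^{\ell-1}-o_0^{\ell-1})+\theta^\ell\dot o^{\ell-1}.
\end{align*}
Unrolling these recursions and using Lemma~\ref{l:local},
\begin{equation}\label{e:unroll}
\Delta^\ell=J^\ell\theta+\sum_{k<\ell}N^{\ell,k}P^k(\Delta^k)+e^\ell,\qquad
\dot h^\ell=J^\ell U+\sum_{k<\ell}N^{\ell,k}\big(p^k(\Delta^k)\odot\dot h^k\big)+\tilde e^\ell,
\end{equation}
where $\|e^\ell\|\lesssim R^2/\sqrt m$ and $\|\tilde e^\ell\|\lesssim R/\sqrt m$. We have $\|P^k(\Delta^k)\|_1\lesssim R^2$ and $\|p^k(\Delta^k)\odot\dot h^k\|_1\lesssim R$. The entry bound therefore gives
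\begin{equation}\label{e:sup}
\|\Delta^\ell-J^\ell\theta\|_\infty\lesssim R^2/\sqrt m,\qquad\|\dot h^\ell-J^\ell U\|_\infty\lesssim R/\sqrt m.
\end{equation}

\emph{Step 2: Bilinear and cubic parts.} Put $b=m^{-1/2}a\odot\psi'(h_0^L)$, $H=\diag(a\odot\psi''(h_0^L))$ and $\tilde P(z)=a\odot p^L(z)-Hz$. Then $\|b\|\le C$, and Assumption~\ref{a2} gives $|\tilde P_r'(t)|\lesssim|t|$. The right side of \eqref{e:star} equals
\begin{multline*}
\ip{H\Delta^L}{\dot h^L}+\ip{\dot h^L}{\tilde P(\Delta^L)}+\ip{(U^L)^\top b}{D^{L-1}\Delta^{L-1}+P^{L-1}(\Delta^{L-1})}\\
+\ip{(\theta^L)^\top b}{D^{L-1}\dot h^{L-1}+p^{L-1}(\Delta^{L-1})\odot\dot h^{L-1}},
\end{multline*}
where the last two terms are absent if $L=1$. Insert \eqref{e:unroll} into $\ip{H\Delta^L}{\dot h^L}$, $D^{L-1}\Delta^{L-1}$ and $D^{L-1}\dot h^{L-1}$. In the first of these, the product of the two sums vanishes, because the pairing gives $(A^L)^\top HA^L=0$. The terms containing $e^\ell$ or $\tilde e^\ell$ are $\lesssim R^2/\sqrt m$. What remains is a bilinear form $\ip\theta{Q_iU}$, with $\|Q_i\|\lesssim1$ and rank at most $3m$, plus $O(L)$ terms of the forms
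\[
\ip{z_1}{P(z_2)}\qquad\text{and}\qquad\ip{z_3}{p(z_2)\odot z_1}.
\]
Here $P,p$ act coordinatewise and vanish at zero, with $|P_r'(t)|\lesssim|t|$ and $|p_r'|\lesssim1$. The vector $z_1$ is some $\dot h^k$ or a linear image of $U$. The vector $z_2$ is some $\Delta^k$, and $z_3$ is a linear image of $\theta$. All these linear maps have norm $\lesssim1$ and depend only on $x_i$ and the initialization.

On the set where $\|z_1\|\lesssim1$ and $\|z_2\|,\|z_3\|\lesssim R$, both forms are $\lesssim R^2$. By Cauchy--Schwarz, their values at two points of this set differ by
\begin{equation}\label{e:cubic}
\lesssim R^2\|z_1-z_1'\|_\infty+R\|z_2-z_2'\|_\infty+R\|z_3-z_3'\|_\infty.
\end{equation}
By \eqref{e:sup}, we may thus replace $\Delta^k,\dot h^k$ by $J^k\theta,J^kU$ at a cost $\lesssim R^3/\sqrt m$. Call the resulting sum of cubic terms $F_i(\theta,U)$. Then
\[
\big|\sqrt m\ip{\nabla f_\theta(x_i)-\phi(x_i)}U-\ip\theta{Q_iU}-F_i(\theta,U)\big|\lesssim R^3/\sqrt m.
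\]

\emph{Step 3: Averaging.} Condition on the inputs and the initialization. The $\xi_i$ are then independent, centered and bounded by $2$. The $Q_i$ act on a common subspace of dimension at most $6nm$, so (T3) gives $\|\frac1n\sum_i\xi_iQ_i\|\lesssim n^{-1/2}$ w.h.p.

By \eqref{e:cubic}, the map $(\theta/R,U)\mapsto(F_i)_{i\le n}\in\ell_\infty^n$ has Lipschitz constant $\lesssim R^2$ for a seminorm as in (T4), built from $O(Lnm)$ functionals. Dudley's bound, truncated at scale $n^{-1/2}$, gives
\[
\E\sup_{\theta,U}\Big|\frac1n\sum_i\xi_iF_i(\theta,U)\Big|\lesssim\frac{R^2}{\sqrt n}\Big(1+\int_{n^{-1/2}}^2\frac{d\epsilon}\epsilon\Big)\lesssim\frac{R^2}{\sqrt n}.
\]
Since $|F_i|\lesssim R^2$, the bounded differences inequality gives the same bound w.h.p. Add the three contributions, divide by $\sqrt m$, and take the supremum over $U$.
\end{proof}

\subsection{Localization of the Trajectory}
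Assume the hypotheses of Theorem~\ref{t:risk}, including Assumption~\ref{a2}. Since $m\ge\Lambda^c\tau^{(2\beta)\vee1}$, Theorem~\ref{t:ntk} shows that Lemma~\ref{l:kernel} applies to the tangent features w.h.p. Choose an absolute $c_1\ge1$ such that $R=\Lambda^{c_1}R_0$ and $b=\sqrt\lambda R$ satisfy
\[
\|\theta^*\|\le R,\qquad\|\hS\theta^*-f_\rho\|_n\le b.
\]
Since $\tau R_0^2\le\tau^{1+|2\beta-1|}$, the ratio $m/(\tau R^2)$ exceeds any fixed power of $\Lambda$ once $c$ is large. We also work on the event of Lemma~\ref{l:noise} for the radius $5R$.

\begin{lemma}\label{l:loc}
Let $\varsigma=\min\{k:\|\theta_k-\theta^*\|>4R\}$. For GD, $\varsigma>T$. For SGD, $\varsigma>T$ with probability at least $1-e^{-\Lambda}$ over the indices. In both cases Lemma~\ref{l:compare} applies with $\varepsilon\lesssim R^2/\sqrt m$.
\end{lemma}
\begin{proof}
Put $z_j=\theta_j-\theta^*$ and $s_j=\|\hS z_j\|_n$, and let $j<\varsigma$. By Lemma~\ref{l:local}, $\|q_{\theta_j}\|_\infty\lesssim R^2/\sqrt m$. So $\|q_{\theta_j}\|_\infty\le b/20$ and $\|f_{\theta_j}-f_\rho\|_n\le s_j+2b$. Split the residual in $E(\theta_j)$ as $(f_{\theta_j}-f_\rho)-\xi$. Lemmas~\ref{l:local} and~\ref{l:noise}, with $R/\sqrt n\le b$ and $R^2/\sqrt m\le b$, give
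\begin{equation}\label{e:E}
\|E(\theta_j)\|\lesssim\frac R{\sqrt m}(s_j+b),\qquad\text{so that}\qquad\|E(\theta_j)\|\le\frac{\sqrt\lambda}{20}(s_j+b).
\end{equation}
By \eqref{e:grad}, $\nabla\mathcal L_S(\theta_j)=\hSig z_j-\lambda\theta^*+\hS^*q_{\theta_j}+E(\theta_j)$. Hence
\[
\ip{\nabla\mathcal L_S(\theta_j)}{z_j}\ge s_j^2-4b^2-\tfrac1{20}bs_j-\tfrac15b(s_j+b)\ge\tfrac78s_j^2-5b^2.
\]
Let $\Gamma_j$ be the gradient used at step $j$, and let $\E_j$ average over $i_j$. For GD, $\|\Gamma_j\|\le C^L(s_j+b)$. For SGD, $\E_j\|\Gamma_j\|^2\le C^L(s_j+b+1)^2$ and $\eta\le\tau^{-2\beta}\le\Lambda^{-2}b^2$. In both cases $\eta\E_j\|\Gamma_j\|^2\le\frac14(s_j^2+b^2)$. So $X_j=\|z_{j+1}\|^2-\|z_j\|^2=-2\eta\ip{\Gamma_j}{z_j}+\eta^2\|\Gamma_j\|^2$ satisfies
\begin{equation}\label{e:drift}
\E_jX_j\le-\tfrac32\eta s_j^2+11\eta b^2.
\end{equation}
Recall that $\|z_0\|\le R$ and $\tau b^2=R^2$. Summing \eqref{e:drift} gives $\E_{\mathcal A}\,\eta\sum_{j<\varsigma\wedge T}s_j^2\le8R^2$. With \eqref{e:E}, this proves the claim on $\varepsilon$. For GD the same sum gives $\|z_{\varsigma\wedge T}\|^2\le12R^2$, so $\varsigma>T$.

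For SGD and $j<\varsigma$, every residual is $\lesssim R$, and $\|\ip{\nabla f_{\theta_j}}{z_j}\|_n\le s_j+b$. Therefore $|X_j|\lesssim\eta R^2$ and $\E_jX_j^2\lesssim\eta^2R^2(s_j^2+b^2)$. Put $\nu=\Lambda/R^2$. As $\eta\le\Lambda^{-c}$, we have $\nu|X_j|\le1$ and $\nu\E_jX_j^2\le\frac\eta2(s_j^2+b^2)$. Using $e^x\le1+x+x^2$ on $[-1,1]$ and \eqref{e:drift}, we get $\E_je^{\nu X_j}\le e^{12\nu\eta b^2}$. Hence $\E_{\mathcal A}\exp(\nu\sum_{j<\varsigma\wedge T}X_j)\le e^{12\Lambda}$. By Markov's inequality, $\|z_{\varsigma\wedge T}\|^2\le14R^2$ with probability at least $1-e^{-\Lambda}$, and then $\varsigma>T$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:risk}}
On $\mathcal E_0$ we have $|f_\theta|\le C\sqrt m$ for every $\theta$, because $\sigma$ is bounded. Lemmas~\ref{l:compare}, \ref{l:kernel} and~\ref{l:loc} thus give
\[
\E_{\mathcal A}\|f_{\theta_T}-f_\rho\|_\rho^2\lesssim\tau^{-2\beta}+\frac{R_0^4}m+\eta1_{\rm SGD}+me^{-\Lambda}.
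\]
Here $R_0^4/m\le\tau^{(2-4\beta)_+-1-|2\beta-1|}=\tau^{-2\beta}$ and $me^{-\Lambda}\le1/n\le\tau^{-2\beta}$. This proves the main claim.

Without Assumption~\ref{a2}, apply Lemma~\ref{l:kernel} to the feature map $x\mapsto K(x,\cdot)$, for which $A=\bL$. It gives $\|g_T-f_\rho\|_\rho\lesssim\tau^{-\beta}$. Add the first bound of Theorem~\ref{t:gap}. \qed

\section{Proofs of the Lower Bounds}
In this section $L$ is fixed, and constants $C,c_0>0$ may depend on it. All of $n,m,T,1/\delta$ are at most polynomial in $\tau$, so $\Lambda=O(\log\tau)$.

\subsection{An Activation with Few Active Neurons}
Fix a nondecreasing $\chi\in C^6(\R)$ with $\chi=0$ on $(-\infty,0]$, $\chi(t)=t^7$ on $[0,1/2]$ and $\chi=1$ on $[1,\infty)$. Let $\sigma(t)=1+\chi(t-M)$. Assumptions~\ref{a1} and~\ref{a2} hold uniformly in $M$, with $c_\sigma\in[1/4,1]$. Let $\rho$ be a point mass at $(x,y)$, so that GD and SGD coincide. Put
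\[
\kappa=K(x,x)=\E\psi'(Z)^2,\qquad p=\mathbb P(Z>M-2).
\]
Both equal $e^{-M^2/2+O(M)}$, and $\kappa$ is continuous in $M$. We will choose $M$ so that $\kappa$ is a constant times a negative power of $\tau$. Then $p=\kappa\tau^{o(1)}$. Let $I_\ell=\{r:h^\ell_{0,r}>M-1\}$.

\begin{lemma}\label{l:dead}
For large $\tau$, with probability at least $0.9$ the following hold for all $\ell$ and all $k\le T$. We have $|I_\ell|\le Cmp$ and $\|o_0^\ell\|^2=1+O(p)$. Every neuron outside $I_\ell$ has pre-activation below $M$. Finally, $|f_{\theta_k}(x)|\le C\sqrt m\,p$.
\end{lemma}
\begin{proof}
We have $(1+3p)^{-1}\le\|o^\ell_0\|^2\le1+3|I_\ell|/m$. If $\|o_0^{\ell-1}\|^2=1+O(p)$, then each $r$ lies in $I_\ell$ with conditional probability at most $p$. Apply Markov's inequality layer by layer. With probability at least $0.95$, all $|I_\ell|$ and $\sum_{r\in I_L}|a_r|$ are at most $Cmp$.

Consider the auxiliary network in which $\sigma$ is replaced by the constant $1$ at every neuron outside the sets $I_\ell$, and train it by GD. Its layer outputs $\bar o^\ell(k)$ satisfy $\|\bar o^\ell(k)-o_0^\ell\|^2\le|I_\ell|/m\le Cp$. They are functions of $a$, the vectors $h_0^\ell$, and the rows indexed by the sets $I_\ell$. Given these data, row $r\notin I_\ell$ of $\bW^\ell(0)$ equals $h^\ell_{0,r}o_0^{\ell-1}/\|o_0^{\ell-1}\|^2$ plus a standard Gaussian vector orthogonal to $o_0^{\ell-1}$. By a union bound, with probability $1-o(1)$ its inner product with $\bar o^{\ell-1}(k)-o_0^{\ell-1}$ is at most $C\sqrt{p\log\tau}<1$ in modulus, for all $r,\ell$ and $k\le T$.

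So along the auxiliary trajectory these neurons stay below $M$, where $\sigma=1$ and $\sigma'=0$. By induction on $k$, the true and auxiliary trajectories coincide. Since $\sum_ra_r=0$, we get $|f_{\theta_k}(x)|\le m^{-1/2}\sum_{r\in I_L}|a_r|$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lowgap}}
\paragraph{Case $\alpha<2$.} Use the construction above with $y=1$ and $\kappa=1/(400\tau)$. Then $g_T(x)=1-(1-\eta\kappa)^T\ge c_0$. By Lemma~\ref{l:dead}, $|f_{\theta_T}(x)|\le\tau^{\alpha/2-1+o(1)}\to0$ with probability at least $0.9$.

\paragraph{Case $2<\alpha<3$.} Use the same problem, and put $s=\tau/\sqrt m\to0$. Take $\delta=1/\tau$ and work on the event of Lemma~\ref{l:dead}; each further event below has probability $1-o(1)$. Write $f_k=f_{\theta_k}(x)$, $\kappa_m=K^m(x,x)$ and $z_k=\eta\sum_{j<k}(1-f_j)$. Let $o(k)$ be the value of $o^{L-1}$ at step $k$. Theorem~\ref{t:ntk} gives $\kappa_m\le2\kappa$, so $0\le g_k^m(x)\le1/200$. Lemmas~\ref{l:compare} and~\ref{l:lin} then give $|f_k|\le1/100$. In particular $z_k$ increases and $z_T\asymp\tau$.

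\emph{The lower layers are negligible.} The vector $o(k)-o(0)$ is supported on $I_{L-1}$. It depends only on $(I-\Pi)\theta_k$, so its norm is $\lesssim\tau^{3/2}/m$ by Lemmas~\ref{l:local} and~\ref{l:lin}. Decompose the rows of $\bW^L(0)$ along and orthogonally to $o(0)$, as in Lemma~\ref{l:dead}. The Gaussian matrix norm bound shows that its $I_L\times I_{L-1}$ block has norm $\lesssim\sqrt{mp}$. The same holds for $\bW^L(k)$, since $\|\theta_k\|^2\le8\tau\le mp$. So $e(k)=\bW^L(k)(o(k)-o(0))$ has norm $\lesssim\sqrt{mp}\,\tau^{3/2}/m$ on $I_L$. The vector $\bar h(k)=\bW^L(k)o(0)=h^L(k)-e(k)$ satisfies
\[
\bar h_r(k+1)=\bar h_r(k)+\eta(1-f_k)m^{-1/2}\ip{o(k)}{o(0)}\,a_r\psi'\big(\bar h_r(k)+e_r(k)\big).
\]
Compare it with the scalar recursion
\[
H_0=h,\qquad H_{k+1}=H_k+a\,\epsilon_k\psi'(H_k),\qquad \epsilon_k=\eta(1-f_k)\|o(0)\|^2/\sqrt m=O(s/T),
\]
run with $(h,a)=(h^L_{0,r},a_r)$. Since $\|a\|_\infty s\le1$, Gronwall's inequality shows that $h^L(k)$ differs from the vector of the $H_k$ by $\lesssim\sqrt{mp}\,\tau^{3/2}/m$ in $\ell_2(I_L)$. Substituting one for the other changes $f_k$ by $\lesssim p\tau^{3/2}/\sqrt m=\tau^{o(1)}\sqrt{\tau/m}$.

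\emph{Third-order expansion.} Hold the $\epsilon_k$ fixed, and put $\zeta_k=\sum_{j<k}\epsilon_j$. Differentiating the scalar recursion gives $|\partial_a^iH_k|\le Cs^i$ for $1\le i\le4$ and $|a|s\le1$. At $a=0$, with derivatives of $\psi$ evaluated at $h$,
\[
\partial_aH_k=\psi'\zeta_k,\qquad\partial_a^2H_k=\psi'\psi''\zeta_k^2+O(s^2/T),\qquad\partial_a^3H_k=(\psi'^2\psi'''+\psi'\psi''^2)\zeta_k^3+O(s^3/T).
\]
So the first and third derivatives of $\psi(H_k)$ at $a=0$ are $\psi'^2\zeta_k$ and $\Psi\zeta_k^3+O(s^3/T)$, where $\Psi=2\psi'^3\psi'''+4\psi'^2\psi''^2$. In $m^{-1/2}\sum_ra_r\psi(H_k)$, the Taylor terms of orders zero and two cancel between paired neurons. Only $r\in I_L$ contribute to the remainder, and $|I_L|/\sqrt m\le\tau^{o(1)}/s$. Therefore $f_k=\kappa_mz_k+\varrho_k$, where
\[
\varrho_k=\frac{\|o(0)\|^6\,\nu}{6m}z_k^3+\tau^{o(1)}O\Big(s^3+\frac{s^2}T+\sqrt{\frac\tau m}\Big),\qquad\nu=\frac1m\sum_ra_r^4\Psi(h^L_{0,r}).
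\]
The function $\Psi$ is bounded, supported on $[M,M+1]$, and at least $c_0(h-M)^{22}$ on $[M,M+\frac12]$. Given $o(0)$, the mean of $\nu$ is thus at least $e^{-M^2/2}(c_0M^{-23}-Ce^{-M/2})=\tau^{-1+o(1)}$. Its variance is at most $Cp/m$. By Chebyshev's inequality, $\nu\ge\tau^{-1-o(1)}$.

At $k=T$ the main term of $\varrho_k$ is therefore at least $\tau^{-o(1)}s^2$. Since $2<\alpha<3$, the errors are smaller by a power of $\tau$. So $\max_k|\varrho_k|\le2\varrho_T$. As $g_k^m(x)=\kappa_m\eta\sum_{j<k}(1-g_j^m(x))$, we have
\[
|f_k-g_k^m(x)-\varrho_k|\le\tfrac1{200}\max_j|f_j-g_j^m(x)|.
\]
This gives $f_T-g_T^m(x)\ge\varrho_T/2\ge\tau^{2-o(1)}/m$. By Lemma~\ref{l:stab}, $|g_T^m(x)-g_T(x)|\lesssim\sqrt{\tau/m}$, which is negligible. So the squared gap is at least $\tau^{4-o(1)}/m^2$ with probability at least $1/2$.

\paragraph{Case $\alpha>3$.} Let $\sigma=\tanh$, $y=1$ and $\delta=m^{-6}$. Let $\rho_x$ be uniform on the coordinate vectors $e_1,\dots,e_N$, where $N=\lceil\Lambda^{c_2}\tau\rceil$ and $c_2$ is large. Regard $K,K^m$ as $N\times N$ matrices. As $\sigma$ is odd, $K=F(1)I$. Theorem~\ref{t:ntk} gives $\|K^m-K\|_{op}\lesssim\sqrt{N/m}$ w.h.p.

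Let $D$ be the diagonal matrix of empirical frequencies. W.h.p.\ its entries lie in $[1/(2N),2/N]$. We have $g_T=\mathbf1-(I-\eta KD)^T\mathbf1$, and likewise for $g_T^m$. Put $X=\tau(K^m-K)D\mathbf1$. Expanding both powers binomially and telescoping gives, w.h.p.,
\[
\|g_T^m-g_T-X\|_\rho\le\sum_{j\ge2}\frac{\tau^j}{j!}\,j\Big(\frac CN\Big)^j\|K^m-K\|_{op}\lesssim\frac\tau N\cdot\frac\tau{\sqrt{Nm}}.
\]
Lemmas~\ref{l:compare} and~\ref{l:lin} give $\|f_{\theta_T}-g_T^m\|_\rho\lesssim\tau^2/m$ w.h.p. Both errors are $o(\tau/\sqrt{Nm})$. Since $\|X\|_\infty\le C\tau(1+\|a\|^2/m)$, the exceptional events contribute $O(\tau^2\sqrt\delta)$ to $\E\|X\|_\rho^2$. So it suffices to prove $\E\|X\|_\rho^2\ge c_0\tau^2/(Nm)$.

Changing the sign of column $j$ of $\bW^1(0)$ preserves the law of the initialization. It negates $\phi(e_j)$ and fixes the other features. Hence the entries in any row of $K^m-K$ are orthogonal random variables, and $\E\|X\|_\rho^2\ge c_0\tau^2N^{-1}\E(K^m_{12})^2$.

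Let $o,o'$ be the values of $o_0^{L-1}$ at $e_1,e_2$. They have bounded norms and $\psi'>0$. So the conditional mean of $K^m_{12}$ given the lower layers is $\ip o{o'}$ times a number that is at least $c_0$. Given layers $2,\dots,L-1$, the vectors $o,o'$ are i.i.d., with second moment matrix $Q$, say. By Jensen's inequality and \eqref{e:normal},
\[
\E(K_{12}^m)^2\ge c_0^2\,\E\ip o{o'}^2=c_0^2\,\E\tr Q^2\ge c_0^2\,(\E\|o\|^2)^2/m\ge c_0^2/(4m).
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{t:lowrisk}}
\paragraph{Case (a).} Choose $u$ with $\alpha/(2-2\beta)<u<1$. Use the problem of Lemma~\ref{l:dead} with $\kappa=\tau^{-u}$ and $y=\kappa^\beta$. Then $\bL$ is multiplication by $\kappa$, so Assumptions~\ref{a3} and~\ref{a4} hold with $c_\gamma=B=1$. With probability at least $0.9$, $|f_{\theta_T}(x)|\le\tau^{\alpha/2-u+o(1)}\le y/2$. The excess risk is then at least $\tau^{-2u\beta}/8$, and $u<1$.

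\paragraph{Case (b).} Let $\sigma=\tanh$ and $d=2n+2$. Draw $t$ uniformly from $[0,2\pi)$ and, independently, $j$ uniformly from $\{3,\dots,d\}$. Put
\[
x=(\cos t\,e_1+\sin t\,e_2+e_j)/\sqrt2,\qquad y=\cos t.
\]
The kernel $K$ is a power series in $\ip x{x'}=\frac12(\cos(t-t')+1_{j=j'})$. Its coefficients are nonnegative, and the linear one is $b_1^{2L}>0$. So $f_\rho=\cos t$ is an eigenfunction of $\bL$ with eigenvalue at least $b_1^{2L}/4$. Assumption~\ref{a4} thus holds for every source exponent, with a constant independent of $n$. Assumption~\ref{a3} holds with $\gamma=1$ because $K$ is bounded.

Since $\alpha>1$, Lemma~\ref{l:loc} applies with source exponent $1/2$. It gives $\|\theta_T\|\lesssim1$ with probability $1-o(1)$. Let $V$ consist of the first two columns of $\bW^1(T)$. Then $\|V\|_{op}\le3\sqrt m$ with probability at least $1/2$.

At least half of the indices $j$ do not occur in the sample. For such a $j$, column $j$ of $\bW^1$ is never read or updated. It is therefore a standard Gaussian vector $w$, independent of $V$, $a$ and the higher trained layers. Condition on all of these, with $\|V\|_{op}\le3\sqrt m$. The prediction at $(t,j)$ is then a fixed function of $V(\cos t,\sin t)^\top+w$.

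We finish with Le Cam's two-point argument. Put $h=1/(3\sqrt m)$. The laws of this vector at $t$ and $t+h$ are Gaussians with identity covariance whose means differ by at most $1$. Their total variation distance is at most $1/2$. So the expected squared errors at $t$ and $t+h$ add up to at least $\frac14(\cos t-\cos(t+h))^2$. Averaging over $t$ shows that the mean squared error at index $j$ is at least $(1-\cos h)/8$. Hence $\E\,\risk(f_{\bW(T)})\ge c_0/m\asymp\tau^{-\alpha}$, and $\alpha<2\beta$. \qed

\end{document}
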